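\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Pure Equilibria for All but a Few Agents\\ Under the Probabilistic Serial Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aziz et al.\ (2015) stated that the probabilistic serial (PS) rule always has a pure Nash equilibrium. We show that this fails already for three agents with lexicographic preferences, and we prove a replacement that holds for any number of agents with strict preferences over any number of houses. For any $k\ge1$ agents there is an efficiently computable ranking such that, if they report it and the others are truthful, none of the others can multiply his expected utility by more than $1+1/(k+1)$, whatever his nonnegative utilities are. For those others whose preferences are lexicographic, or whose utilities decay at least geometrically with ratio $k/(k+1)$, the truth is an exact best response. Under lexicographic preferences, one exceptional agent is therefore always sufficient and sometimes necessary. For a factor $1+\eps$ that holds for all utilities consistent with the rankings, we show that the worst-case number of exceptional agents is $\Theta(1/\eps)$. Finally, we construct a profile that yields the truthful assignment, in which no agent can gain as much as the value of his best house, and all but $O(\eps^{-2}\log(1/\eps))$ agents are within a factor $1+\eps$ of a best response.
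\end{abstract}

\section{Introduction}

A rule for allocating resources that can be manipulated has to be judged by what happens when agents do manipulate it. The usual prediction is a pure Nash equilibrium (PNE), so a basic question about such a rule is whether a PNE exists and, if not, how close to one the agents can come.

We study this question for the \emph{probabilistic serial (PS)} rule of \citet{BM01}. Each of $n$ agents submits a strict ranking of $m$ houses. All agents then eat at unit speed, each from the first house on his list that is not yet used up, and the amounts eaten form a fractional assignment. An agent may compare allocations by \emph{expected utility (EU)} or by the \emph{downward lexicographic (DL)} order.

The closest work to ours is by \citet{AGM15a}. Their main theorem states that a PNE exists for all $n$ and $m$ and for any relation between allocations. The statement has since been quoted as established \citep{WWZ20,Wal20}. Its proof sketch applies backward induction to a game tree and reads a profile of rankings off the equilibrium path. However, a strategy in the tree can respond to the choices of other agents, while a ranking responds only to the set of available houses. The profile therefore need not reproduce the responses that deter deviations in the tree. We show that this gap cannot be closed. The same paper gives a separate and correct construction for two agents, the \emph{threat profile}, which is a PNE with the truthful outcome.

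Other positive results bound the gain from lying. \citet{WWZ20} showed that a truthful agent can gain at most a factor $3/2$ when $m\le n$, and \citet{LSX24} showed that the tight factor for arbitrary $m$ is $2-2^{1-n}$. \citet{KM10} proved that truth-telling is dominant when every house comes in sufficiently many copies. In the unit-demand setting, \citet{MS21} proved that it is dominant for utilities that decrease quickly enough. For DL preferences, truth-telling is a best response when $m\le n$ but not in general \citep{SV12,AGM15b}. Sequential allocation, the discrete relative of PS, always has a PNE under additive utilities: all agents can report the order in which the items would be picked truthfully \citep{AGW17}.

This leaves three questions about PS. \emph{(i) How many agents can be made to best respond at the same time? (ii) Can the factors $3/2$ and $2$ be replaced by $1+\eps$ for nearly all agents, with no assumption on the market? (iii) What can be achieved without changing the truthful assignment?}

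\bigskip
\noindent\textbf{Contributions.\;}
Our main result (Theorem~\ref{thm:main}) is that any $k\ge1$ agents, whom we call \emph{monitors}, can report a ranking under which truth-telling is within a factor $1+1/(k+1)$ of optimal for all other agents and all their nonnegative utilities. Truth-telling is exactly optimal for those with DL preferences, and for those whose utility drops by at least a fraction $1/(k+1)$ from each house to the next. These guarantees do not depend on $n$ or $m$, and the ranking is found with $O(nm)$ arithmetic operations. The monitors themselves get no guarantee, and the assignment may differ from the truthful one.

Theorem~\ref{thm:threat} covers every agent and keeps the truthful assignment. It extends the threat profile to $n$ agents. Nobody can gain more than $1-1/n$ times the value of his best house, and only $O(\eps^{-2}\log(1/\eps))$ agents can gain more than a factor $1+\eps$.

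We then show that Theorem~\ref{thm:main} is sharp in two respects. There is an instance with three agents and no PNE, both for DL preferences and for suitable utilities (Theorem~\ref{thm:three}). So under DL the optimal number of exceptions is exactly one, and existence fails at the smallest possible number of agents. Moreover, a factor $1+\eps$ for all consistent utilities may require $\Omega(1/\eps)$ exceptions, whichever profile is reported (Theorem~\ref{thm:lower}).

\section{Preliminaries}

There is a set $N$ of $n\ge2$ agents and a set $H$ of $m$ houses. Agent $i$ has a strict order $\succ_i$ over $H$. The words \emph{better} and \emph{worse} always refer to this true order. A \emph{top set} of $i$ consists of his $\ell$ best houses for some $\ell\ge1$. A \emph{profile} $Q=(Q_1,\dots,Q_n)$ specifies a reported strict ranking of $H$ for each agent. We write $p(i)(h)$ for the share of $h$ that $i$ receives, and $p(i)(U)=\sum_{h\in U}p(i)(h)$.

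Agent $i$ \emph{DL-prefers} one allocation to another if it gives him more of the best house on which the two differ. Suppose that $h_1\succ_i\dots\succ_i h_m$. Utilities $u_1,\dots,u_m$ for these houses are \emph{consistent} if $u_1>\dots>u_m\ge0$. With $U_\ell=\{h_1,\dots,h_\ell\}$ and $u_{m+1}=0$, the expected utility of $i$ is
\begin{equation}\label{eq:abel}
\sum_{\ell=1}^m u_\ell\,p(i)(h_\ell)=\sum_{\ell=1}^m(u_\ell-u_{\ell+1})\,p(i)(U_\ell).
\end{equation}

\paragraph{Runs of the PS Rule.}
In the \emph{run} of a profile $Q$, every house has size one, and every agent $j$ eats at unit speed from the first unfinished house of $Q_j$. The run ends at time $m/n$. Let $t(h)$ be the time at which $h$ is finished. The house is \emph{available} at time $\tau$ if $t(h)>\tau$. Put
\[
t(X)=\max_{h\in X}t(h),\qquad t(\emptyset)=0,\qquad S(\tau)=\{h:t(h)\le\tau\}.
\]
Let $e(h,\tau)$ be the amount of $h$ eaten by time $\tau$, so that $\sum_h e(h,\tau)=n\tau$ for $\tau\le m/n$.

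An agent who starts a house stays on it until it is finished. His \emph{switching times} are $0$ and the finishing times of the houses he eats. The \emph{arrival time} $a_j(h)$ of $j$ at $h$ is $t(X)$, where $X$ is the set of houses ahead of $h$ in $Q_j$. Either $a_j(h)=0$, or $a_j(h)=t(g)$ for some $g\in X$ that $j$ eats. Writing $x^+=\max\{x,0\}$, we have
\[
p(j)(h)=\bigl(t(h)-a_j(h)\bigr)^+ .
\]

\paragraph{Equilibria.}
A report is a \emph{best response} if no other report gives the agent an allocation he prefers. A profile is a PNE if all its reports are best responses. An agent is \emph{$\eps$-satisfied} if, for all consistent utilities, no report gives him more than $1+\eps$ times his current expected utility. Equivalently, no report gives him more than $1+\eps$ times his current share of any top set. One direction follows from \eqref{eq:abel}, and the other by letting the utilities tend to the indicator of a top set. This reduction is also used by \citet{WWZ20}.

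\begin{example}\label{ex:one}
The following preferences are from \citet{BM01}:
\[
\succ_1:\ h_1,h_2,h_3\qquad\succ_2:\ h_2,h_1,h_3\qquad\succ_3:\ h_2,h_3,h_1 .
\]
In the truthful profile, agent $1$ receives $(3/4,0,1/4)$. By reporting $h_2,h_1,h_3$ he receives $(1/2,1/3,1/6)$, which raises his share of $\{h_1,h_2\}$. Now let agent $3$ report $h_2,h_1,h_3$, so that he is always eating the house that will be finished next. Then agent $1$ receives $(2/3,0,1/3)$ if he is truthful and $(1/3,1/3,1/3)$ if he tells the same lie. The lie no longer pays for any utilities.
\end{example}

\section{The Effect of a Single Deviation}

In this section $Q$ and $Q'$ are profiles that differ only in the report of agent $i$. We call their runs the \emph{first} and the \emph{second} run. Here and later, primes mark quantities of the second run.

The first lemma bounds the distance between the runs by the time for which $i$ departs from his original list. This way of measuring a deviation is due to \citet{KM10}, who prove an estimate of the same kind. Let $w(\tau)\le\tau$ be the total time in $[0,\tau]$ during which, in the second run, $i$ is not eating the first available house of $Q_i$.

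\begin{lemma}\label{lem:mass}
For $0\le\tau\le m/n$ we have $\sum_h\bigl(e(h,\tau)-e'(h,\tau)\bigr)^+\le w(\tau)$. In particular, at most $w(\tau)$ units of the houses in $S(\tau)$ remain at time $\tau$ in the second run.
\end{lemma}

\begin{proof}
Both sides are continuous and piecewise linear, and both vanish at $0$. Consider an open interval on which nobody switches in either run and the set $D=\{h:e(h,\tau)>e'(h,\tau)\}$ is constant. The slope of the left side is the number of agents eating from $D$ in the first run minus that number in the second.

Suppose that $j$ eats $h\in D$ in the first run, and that in the second run he eats the first available house $h'$ of $Q_j$. Since $h\in D$, the house $h$ is available in the second run. So either $h'=h$, or $h'$ is ahead of $h$ in $Q_j$ and is thus finished in the first run. In both cases $h'\in D$. Hence the slope is at most $1$ while $i$ departs from $Q_i$, and at most $0$ otherwise.
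\end{proof}

The second lemma limits how much a deviation can speed up the other agents. It is a quantitative relative of the monotonicity lemma of \citet[Lemma~2]{WWZ20}.

\begin{lemma}\label{lem:time}
Let $\delta,\tau\ge0$. Suppose that $t'(g)\ge t(g)-\delta$ for every house $g$ with $t'(g)<\tau$, $p'(i)(g)>0$ and $p(i)(g)<1$. Then
\[
a'_j(h)\ge\min\{\tau,\ a_j(h)-\delta\}\qquad\text{for all $j\ne i$ and $h\in H$.}
\]
\end{lemma}

\begin{proof}
Call $g$ \emph{early} if $p(i)(g)<1$ and $t'(g)<\min\{\tau,t(g)-\delta\}$. If the conclusion fails for $j$ and $h$, then $a_j(h)=t(g)$ for a house $g$ that is ahead of $h$ in $Q_j$ and that $j$ eats in the first run. This house has $t'(g)\le a'_j(h)$ and is early. It therefore suffices to show that no house is early.

Otherwise, let $g$ be an early house with the least $t'(g)$. By hypothesis, $i$ does not eat $g$ in the second run. Any agent $j$ who does has $a'_j(g)<t'(g)<\tau$. By the previous paragraph and the choice of $g$, we get $a'_j(g)\ge a_j(g)-\delta$. Hence
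\[
p'(j)(g)=t'(g)-a'_j(g)<t(g)-a_j(g)\le p(j)(g).
\]
Summing over these agents gives $1<1$.
\end{proof}

\section{Existence of Equilibria for All but a Few Agents}

\subsection{The Monitor Profile}

In Example~\ref{ex:one}, agent $1$ profits by postponing a house that few agents are eating. Our construction makes sure that a postponed house is quickly eaten by others. A fixed set of agents reports the houses in the order in which they are finished, as all agents do in the bluff profile of \citet{AGW17} for sequential allocation. Under PS such a report changes the finishing order itself, so the order has to be a fixed point. Algorithm~\ref{alg:monitor} finds one greedily.

\begin{algorithm}[tb]
\caption{The ranking reported by the monitors.}
\label{alg:monitor}
\textbf{Input:} a set $K$ of $k$ agents with $1\le k<n$, and $\succ_j$ for all $j\notin K$\\
\textbf{Output:} a ranking $\sigma$ of $H$
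\begin{algorithmic}[1]
\STATE Let $\sigma$ be empty, and let $r(h)=1$ for all $h\in H$
\WHILE{some house has $r(h)>0$}
\STATE Each $j\notin K$ points to his best house with $r(h)>0$; let $d(h)$ agents point to $h$
\STATE Among the houses with $d(h)\ge1$, let $h^*$ minimize $r(h)/(d(h)+k)$, and let $\Delta$ be the minimum
\STATE Append $h^*$ to $\sigma$ and set $r(h^*)=0$
\STATE Decrease $r(h)$ by $d(h)\Delta$ for every other house with $d(h)\ge1$
\ENDWHILE
\RETURN $\sigma$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $K$ be any set of $k$ agents, where $1\le k<n$. With $O(nm)$ arithmetic operations one can compute a ranking $\sigma$ with the following property. If the agents in $K$ report $\sigma$ and all others report truthfully, then every agent $i\notin K$
\begin{enumerate}
\item[(i)] is $\frac1{k+1}$-satisfied;
\item[(ii)] plays an EU best response for all consistent utilities with $u_{\ell+1}\le\frac{k}{k+1}u_\ell$ for every $\ell$;
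\item[(iii)] plays a DL best response.
\end{enumerate}
\end{theorem}

\begin{proof}
In an iteration of Algorithm~\ref{alg:monitor}, every $h\ne h^*$ with $d(h)\ge1$ satisfies $d(h)\Delta<r(h)$. So $h^*$ is the only house finished in that iteration. By induction, the algorithm simulates the run of the stated profile, and $\sigma$ lists the houses in order of finishing time. In particular, every set $S(\tau)$ is a prefix of $\sigma$. There are $m$ iterations, each involving at most $n$ houses, and each pointer moves at most $m$ times. This gives the running time.

Let $i\notin K$ change his report. Fix a top set $U$ of $i$, and put $T=t(U)$, $T'=t'(U)$ and $x=p'(i)(U)\le T'$. As $i$ was truthful, $p(i)(U)=T$.

Suppose that $T'>T$, and let $v$ be the amount of $U$ that $i$ eats after time $T$ in the second run. The set $S(T)$ contains $U$, so it is unfinished in the second run throughout $[T,T')$. It is a prefix of $\sigma$, so all monitors eat from it during that interval. Lemma~\ref{lem:mass} now gives
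\begin{equation}\label{eq:key}
k(T'-T)+v\le w(T).
\end{equation}
Both $T'-T$ and $v$ are at least $x-T$, and $w(T)\le T$. Hence $(k+1)(x-T)\le T$. This also holds when $T'\le T$, and (i) follows.

While $U$ is unfinished, $i$ eats from $U$ whenever he follows his true list. So if $T'>T$, then $v\ge(T'-T)-(w(T')-w(T))$, and \eqref{eq:key} yields
\begin{equation}\label{eq:delay}
(k+1)(T'-T)\le w(T').
\end{equation}
Again this is trivial when $T'\le T$.

Write $T_\ell,T'_\ell,x_\ell$ for these quantities when $U=U_\ell$. Put $T'_0=0$ and $w_\ell=w(T'_\ell)-w(T'_{\ell-1})\ge0$. During $[T'_{\ell-1},T'_\ell)$ in the second run, $h_\ell$ is the only available house of $U_\ell$. So $i$ spends time $w_\ell$ of this interval outside $U_\ell$, and $x_\ell\le T'_\ell-w_\ell$. Together with \eqref{eq:delay},
\begin{equation}\label{eq:levels}
x_\ell-T_\ell\le\frac{w_1+\dots+w_\ell}{k+1}-w_\ell .
\end{equation}
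By \eqref{eq:abel}, the gain in expected utility is
\[
\sum_{\ell=1}^m(u_\ell-u_{\ell+1})(x_\ell-T_\ell)\le\sum_{\ell=1}^m w_\ell\Bigl(u_{\ell+1}-\frac{k}{k+1}u_\ell\Bigr),
\]
which proves (ii).

The DL order is the lexicographic order on the shares of $U_1,\dots,U_m$. If all $w_\ell$ vanish, then none of these shares increases, by \eqref{eq:levels}. Otherwise, let $\ell$ be the first index with $w_\ell>0$. Then \eqref{eq:levels} gives $x_r\le T_r$ for $r<\ell$ and, because $k\ge1$, also $x_\ell<T_\ell$. This proves (iii).
\end{proof}

\begin{corollary}\label{cor:main}
For any number of agents and houses, each of the following can be computed with $O(nm)$ arithmetic operations:
\begin{enumerate}
\item[(i)] a profile in which all agents except one, chosen in advance, play a DL best response;
\item[(ii)] for $0<\eps\le1$, a profile in which all but at most $1/\eps$ agents are $\eps$-satisfied;
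\item[(iii)] a profile in which, for all consistent utilities in $[0,1]$, the gain from a best response averaged over all $n$ agents is at most $\frac{2}{\sqrt n}\cdot\frac mn$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $k=1$ for (i) and $k=\lfloor1/\eps\rfloor$ for (ii); if $k\ge n$, any profile will do. For (iii) take $k=\lfloor\sqrt n\rfloor$. Expected utilities lie in $[0,m/n]$, so the average gain is at most $\bigl(\frac kn+\frac1{k+1}\bigr)\frac mn$.
\end{proof}

\subsection{Keeping the Truthful Assignment}

We can also let every agent act as a monitor at his own switching times, which leaves the run unchanged. Consider the truthful run, and let $0=s_0<s_1<\dots<s_q$ be the switching times of agent $j$. His list $Q_j$ consists of the blocks $S(s_r)\setminus S(s_{r-1})$ for $r=1,\dots,q$, in this order. Block $r$ begins with the house that $j$ eats during $[s_{r-1},s_r)$, and its other houses follow in order of finishing time. We call $Q$ the \emph{threat profile}, because for $n=2$ it is the profile of that name in \citet{AGM15a}.

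\begin{theorem}\label{thm:threat}
The threat profile can be computed with $O(nm)$ arithmetic operations and yields the truthful assignment. In this profile:
\begin{enumerate}
\item[(i)] no agent with consistent utilities $u_1>\dots>u_m$ can gain more than $(1-\frac1n)(u_1-u_m)$, and for $n=2$ no agent can gain at all;
\item[(ii)] for every $0<\eps\le1/2$, all but $O(\eps^{-2}\log(1/\eps))$ agents are $\eps$-satisfied, where the implied constant is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
The truthful run takes $O(nm)$ operations and sorts the houses by finishing time. Each list is then built in $O(m)$ steps. For each switching time $s$ of $j$, the set $S(s)$ is a prefix of $Q_j$, and the next entry, if there is one, is the house he starts at time $s$. By induction over the finishing times, the run of $Q$ is the truthful run.

Let agent $i$ deviate, and let $U$ be one of his top sets. Then $T=t(U)=p(i)(U)$ is a switching time of $i$. Put $x=p'(i)(U)$. In the second run, $U$ is unfinished throughout $[0,x)$.

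(i) Let $g_j$ be the house that $j$ eats just before time $T$ in the first run. Then $S(T)\cup\{g_j\}$ is a prefix of $Q_j$ and contains $U$. So in the second run each $j\ne i$ eats from this set throughout $[0,x)$, and $i$ eats $x$ units of $U$. Therefore
\[
nx\le\bigl|S(T)\cup\{g_j:j\ne i\}\bigr|\le nT+n-1,
\]
that is, $x-T\le1-1/n$. Two agents always switch at the same times, so for $n=2$ we have $g_j\in S(T)$ and $x\le T$. Since the share of $U_m=H$ is constant, (i) follows from \eqref{eq:abel}.

(ii) For $T\le\tau<x$, let $A(T,\tau)$ be the set of agents who have a switching time in $[T,\tau]$ in the first run. This set contains $i$. The list of each other member has a prefix $S(s)$ with $U\subseteq S(s)\subseteq S(\tau)$, so he eats from $S(\tau)$ throughout $[\tau,x)$ in the second run. Agent $i$ also eats at least $x-\tau$ of $S(\tau)$ after time $\tau$. By Lemma~\ref{lem:mass},
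\begin{equation}\label{eq:window}
|A(T,\tau)|\,(x-\tau)\le\tau .
\end{equation}

For each agent who is not $\eps$-satisfied, choose a deviation and a top set with $x>(1+\eps)T$, and call $T$ his \emph{critical time}. Since $x-T<1$, we have $T<1/\eps$. A house finished at time $T$ has at least $1/T$ eaters, so \eqref{eq:window} with $\tau=T$ gives $x-T\le T^2$. Hence $T>\eps$.

Cover $(\eps,1/\eps)$ by $O(\eps^{-1}\log(1/\eps))$ intervals of the form $[s,(1+\eps/2)s)$. In an interval that contains a critical time, take an agent with the least critical time $T$, and put $\tau=(1+\eps/2)T$. Every agent whose critical time lies in this interval belongs to $A(T,\tau)$. As $x-\tau>\eps T/2$, inequality \eqref{eq:window} shows that there are fewer than $1+2/\eps$ of them. Summing over the intervals proves (ii).
\end{proof}

\section{Necessity of Exceptional Agents}

\subsection{Case of Three Agents}

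We now show that the exception in Corollary~\ref{cor:main}(i) cannot be removed. We say that $i$ \emph{owns} $h$ if $p(i)(h)=1$, and that he \emph{shares} $h$ if $0<p(i)(h)<1$. The next lemma describes DL best responses. \citet[Lemma~2]{AGM15b} state part (a) for a canonical best response, and we need it for all best responses.

\begin{lemma}\label{lem:dl}
Suppose that agent $i$ plays a DL best response. Let $h$ be a house and $s$ a switching time of $i$.
\begin{enumerate}
\item[(a)] If $i$ shares $h$, then every house he eats before $h$ is better than $h$.
\item[(b)] Suppose that $i$ does not eat $h$, and that from time $s$ on he eats exactly $q$ houses better than $h$ and owns all of them. Then $t(h)\le s+q$.
\item[(c)] If $t(h)=m/n$ and $i$ does not own $h$, then he eats no house worse than $h$.
\item[(d)] If $h$ is his best available house at time $s$, then he starts $h$ at time $s$ or he owns it.
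\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $t(h)>s$, that $i$ does not own $h$, and that he owns every better house that he eats from time $s$ on. List these better houses in the order in which he eats them. Let $W_1$ be the part of the list eaten before $h$, and $W_2$ the part eaten after $h$. If he does not eat $h$, let $W_1$ be the whole list. We claim that
\begin{equation}\label{eq:claim}
t(h)-p(i)(h)\le s+|W_1| .
\end{equation}
Assume not. Let $i$ keep the part of his report ahead of the house he starts at time $s$, and continue with $W_1,h,W_2$ and then the remaining houses. The two runs agree until time $s$.

\emph{He still owns the houses in $W_1$.} Let $\tau=t'(W_1\cup\{h\})$. Every house that he eats in the second run and that is finished before $\tau$ either is finished by time $s$ or lies in $W_1$. So Lemma~\ref{lem:time} applies with $\delta=0$ and gives
\begin{equation}\label{eq:later}
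a'_j(g)\ge\min\{\tau,a_j(g)\}\qquad\text{for all $j\ne i$ and $g\in H$.}
\end{equation}
The $r$-th house $g$ of $W_1$ satisfies $t'(g)\le\tau$ and $t'(g)\le s+r\le t(g)\le a_j(g)$ for all $j\neq i$. So nobody else eats it in the second run.

\emph{He gets more of $h$.} If $p'(i)(h)\le p(i)(h)$, then $t'(h)\le s+|W_1|+p(i)(h)<t(h)$. By \eqref{eq:later}, every other agent who eats $h$ in the second run then gets strictly less of it than in the first. There is at least one such agent, so the shares of $h$ sum to less than one. This is impossible.

\emph{He still owns the houses in $W_2$.} Suppose that $W_2$ is nonempty. Then $i$ eats $h$ in both runs, and $\tau=t'(h)$. Assume that $t'(h)>t(h)$. Up to time $t(h)$ in the second run, $i$ eats only houses of $S(t(h))$. By \eqref{eq:later}, the other agents have eaten no more of any house outside $S(t(h))$ by that time than in the first run. So $e'(g,t(h))\le e(g,t(h))$ for every $g$, strictly for $g=h$, although the totals are equal. Hence $\delta=t(h)-t'(h)\ge0$. Lemma~\ref{lem:time} applies with this $\delta$ and with $t'(\{h\}\cup W_2)$ in place of $\tau$. The $r$-th house $g$ of $W_2$ satisfies
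\[
t'(g)\le t'(h)+r\le t(g)-\delta\le a_j(g)-\delta\qquad\text{for all $j\ne i$,}
\]
so again nobody else eats it.

Thus $i$ gets more of $h$ and no less of any better house. This contradiction proves \eqref{eq:claim}.

Part (b) is the case $p(i)(h)=0$ of \eqref{eq:claim}; it is trivial if $t(h)\le s$. For (a), suppose that $i$ starts a house $g$ at time $s$ and later shares a better house. Let $h$ be the best house he shares from time $s$ on. He eats both $g$ and $W_1$ between time $s$ and his start on $h$ at time $t(h)-p(i)(h)$. This contradicts \eqref{eq:claim}.

In (c), if $i$ eats $h$, then $h$ is his last house and (a) applies. Otherwise, suppose that he eats a house worse than $h$, and let $s$ be the time at which he starts the last such house. By (a) he owns all $q$ houses that he eats after it. So $s+q<m/n=t(h)$, contrary to (b).

In (d), part (b) with $q=0$ shows that $i$ eats $h$. If he starts another house at time $s$, then that house is worse, and he owns $h$ by (a).
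\end{proof}

\begin{theorem}\label{thm:three}
There is an instance with three agents and eleven houses that has no PNE under DL preferences. For suitable consistent utilities, it has no PNE under EU preferences either.
\end{theorem}

\begin{proof}
The preferences are
\begin{align*}
\succ_1:&\quad o_1,\ o_2,\ o_3,\ c_1,\ c_2,\ b_1,\ b_2,\ y,\ z,\ d_1,\ d_2\\
\succ_2:&\quad o_2,\ o_3,\ d_1,\ d_2,\ c_2,\ y,\ z,\ c_1,\ b_1,\ b_2,\ o_1\\
\succ_3:&\quad o_1,\ b_1,\ b_2,\ c_1,\ z,\ y,\ c_2,\ d_1,\ d_2,\ o_2,\ o_3 .
\end{align*}
Only finitely many allocations can arise. For large $M$, the utilities $u_\ell=M^{-\ell}$ rank them exactly as DL does, so it suffices to treat DL. Suppose that some profile is a PNE. Its run ends at time $11/3$. The letters (a)--(d) refer to Lemma~\ref{lem:dl}.

\smallskip\noindent\emph{Step 1: the opening.}
By (d), if each of two agents finds the same house best available at one of his switching times, then each starts it at once. So agents $1$ and $3$ start $o_1$ at time $0$. The house $o_2$ is available at time $t(o_1)\le1/2$, so agent $2$ starts it at time $0$ and agent $1$ joins him at $t(o_1)=1/2$. The house $o_3$ is available at time $t(o_2)\le3/4$, so both of them start it then, and $t(o_3)\le5/4$.

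Let $L$ be the last house that agent $1$ eats. It is not an $o$-house, so by (c) agent $3$ eats neither $o_2$ nor $o_3$. Hence $t(o_2)=3/4$ and $t(o_3)=5/4$. From now on we consider only the other eight houses. Agent $3$ eats $19/6$ units of them from time $1/2$ on. Agents $1$ and $2$ each eat $29/12$ units from time $5/4$ on.

\smallskip\noindent\emph{Step 2: who eats which houses.}
By (c), neither agent $2$ nor agent $3$ eats a house that he finds worse than $L$. Since $19/6>3$ and $29/12>2$, it follows that $L\notin\{b_1,b_2,c_1\}$ and $L\notin\{d_1,d_2\}$. Thus $L\in\{c_2,y,z\}$. If agent $3$ ate $c_2$, then $L=c_2$ and agent $1$ would not own $L$. By (c), agent $1$ would then eat only $c_1$ and $c_2$, which is too little. Therefore
\[
\text{agent $2$ eats only from }\{d_1,d_2,c_2,y,z\},\qquad\text{agent $3$ eats only from }\{b_1,b_2,c_1,y,z\}.
\]
Applying (c) to agent $1$ and the last house of agent $3$ shows that agent $1$ eats no $d$-house. So agent $2$ owns $d_1$ and $d_2$, and he eats exactly $5/12$ of other houses. In particular, agent $1$ eats at least $7/12$ of $c_2$.

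\smallskip\noindent\emph{Step 3: the houses $c_1$ and $c_2$.}
We have
\begin{equation}\label{eq:c2}
t(c_2)\le13/4 .
\end{equation}
If agent $2$ does not eat $c_2$, this is (b) for agent $2$ with $s=5/4$ and $q=2$. Otherwise agent $1$ shares $c_2$, and by (a) he eats at most $c_1$ before it.

Next we show that agent $1$ starts $c_1$ at time $5/4$. The house is available then, so by (d) the alternative is that he starts it later and owns it. In that case, let $s$ be the finishing time of the last $b$-house that agent $3$ shares, or $s=1/2$ if he shares none. By (a), agent $3$ eats only $b$-houses during $[1/2,s)$. He owns the $q$ $b$-houses that he eats afterwards, so $s+q\le5/2$. By (b), $t(c_1)\le5/2$. Hence agent $1$ starts $c_1$ at a time in $(5/4,3/2]$, which leaves too little time to eat $c_2$ first. So the house he starts at time $5/4$ is worse than $c_2$, and by (a) he owns $c_2$ as well as $c_1$. Then $t(c_2)>13/4$, contrary to \eqref{eq:c2}.

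\smallskip\noindent\emph{Step 4: agent $3$ owns $b_1$ and $b_2$.}
Suppose that agents $1$ and $3$ share a $b$-house. By (a), agent $3$ eats only $b$-houses until it is finished, and this happens before time $5/2$. Agent $1$ finishes $c_1$ earlier still, so he eats $c_1$ alone and $t(c_1)=9/4$. There is no time for $c_2$ between $c_1$ and the shared house. So he eats $c_2$ after the shared house and owns it by (a), contrary to \eqref{eq:c2}.

Thus neither $b$-house is shared, and agent $3$ owns $b_1$ by (d). If agent $1$ owned $b_2$, then (b) for agent $3$ with $s=1/2$ and $q=1$ would give $t(b_2)\le3/2$, which is impossible. So agent $3$ owns both.

Put $B=t(\{b_1,b_2\})$. Apply (b) to agent $1$ and each $b$-house. If he owns $c_2$, take $s=t(c_1)$ and $q=1$. If he shares $c_2$, then it directly follows $c_1$ by (a), and we take $s=t(c_2)<t(c_1)+1$ and $q=0$. We obtain
\begin{equation}\label{eq:B}
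B\le t(c_1)+1\le13/4,\qquad\text{and $B=t(c_1)+1$ only if agent $1$ owns $c_2$.}
\end{equation}

\smallskip\noindent\emph{Step 5: the run until time $3/2$.}
Agent $3$ is alone until time $5/4$ on the house he starts at time $1/2$, so he leaves it after time $5/4$. Since he owns both $b$-houses and $B\le13/4$, this house is a $b$-house. He finishes it at time $3/2$. Call the other $b$-house $b$.

It follows that $t(c_1)\ge15/8$. The house that agent $2$ starts at time $5/4$ is untouched. Before time $15/8$ only agent $3$ can join him, and only from time $3/2$ on. So agent $2$ eats at least $5/8>5/12$ of this house. It is therefore a $d$-house, and he finishes it at time $9/4$. Call the other $d$-house $d$.

If agent $3$ started $y$ or $z$ at time $3/2$, he would be alone on it until time $9/4$ and leave it later than that, giving $B>13/4$. So he starts $b$ or $c_1$.

\smallskip\noindent\emph{Case A: agent $3$ starts $b$ at time $3/2$.}
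Then $t(c_1)=9/4$ and $t(b)=5/2$. The houses available at time $9/4$ form the set $X=\{b,c_2,d,y,z\}$. By (d) and \eqref{eq:c2}, agent $1$ starts $c_2$ at that time. Agent $2$ also starts an untouched house. If it is $c_2$, he gets half of it. Otherwise only agent $3$ can join him, and he gets at least half of it. As $1/2>5/12$, this house is $d$. So among the houses of $X$, agent $1$ has reported $c_2$ first and agent $2$ has reported $d$ first.

Let agent $3$ change his report so that from time $3/2$ on he eats $c_1$ and then $b$. He gets $3/8$ of $c_1$ and starts $b$ at time $15/8$, when all of $X$ is untouched. Until a house of $X$ is finished, the only house of $X$ that agent $1$ can eat is $c_2$, and the only one that agent $2$ can eat is $d$. So no house of $X$ is finished before time $23/8$, and agent $3$ still owns $b$. He had none of $c_1$ before, so this is a DL improvement.

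\smallskip\noindent\emph{Case B: agent $3$ starts $c_1$ at time $3/2$.}
Then $t(c_1)=15/8$. By \eqref{eq:B}, agent $3$ eats $b$ during $[15/8,23/8)$, and agent $1$ owns $c_2$. The house that agent $1$ starts at time $15/8$ is untouched and lasts beyond time $9/4$. By \eqref{eq:c2} it must be $c_2$, so $t(c_2)=23/8$. At time $9/4$ agent $2$ starts one of the untouched houses in $Y=\{d,y,z\}$. He is alone on it until time $23/8$, so he gets at least $5/8$ of it, and it is $d$.

At time $23/8$ the available houses are those of $Y$, and less than one unit of time is left. By (d), agent $1$ starts $y$ and agent $3$ starts $z$. So among the houses of $Y$, agent $1$ has reported $y$ first and agent $3$ has reported $z$ first.

Let agent $2$ change his report so that from time $9/4$ on he eats $c_2$ and then $d$. He gets $5/16$ of $c_2$ and starts $d$ at time $41/16$, when all of $Y$ is untouched. Until a house of $Y$ is finished, the only house of $Y$ that agent $1$ can eat is $y$, and the only one that agent $3$ can eat is $z$. So no house of $Y$ is finished before time $57/16$, and agent $2$ still owns $d$. He had none of $c_2$ before, so this is a DL improvement.

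In both cases the profile is not a PNE.
\end{proof}

\subsection{A Matching Lower Bound for Approximate Best Responses}

Finally, we show that the bound $1/\eps$ in Corollary~\ref{cor:main}(ii) has the right order. The proof must handle arbitrary reports, including those of the exceptional agents. We control the run through pairs of agents with common top sets.

\begin{lemma}\label{lem:pair}
Let $m\le n$ and $0<\eps<1/2$. If $U$ is a top set of two $\eps$-satisfied agents, then each of them eats at most $5\eps$ outside $U$ before time $t(U)$.
\end{lemma}

\begin{proof}
Let $i$ be either of the two agents, and put $x=p(i)(U)\le1$. Obtain $Q'_i$ by moving $U$ to the front of $Q_i$, keeping its internal order. The new share of $U$ is $\tau=t'(U)$, so $\tau\le x+\eps$. Whenever $i$ eats a house of $U$ in the original run, it is the first available house of $Q'_i$. Let $x_0$ be the amount of $U$ that he has eaten by time $\tau$ in that run. By Lemma~\ref{lem:mass} with the runs exchanged, at most $\tau-x_0$ of $U$ remains at that time, and $x-x_0$ of it goes to $i$. So the other agents together eat at most $\tau-x\le\eps$ of $U$ after time $x+\eps$.

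Now let the shares of the two agents be $x_1\le x_2$. The bound for the first agent gives $x_2\le x_1+2\eps$. The two bounds together show that at most $2\eps<1$ of $U$ remains at time $x_2+\eps$. Every unfinished house of $U$ has then been started, so somebody is eating it. Hence $t(U)\le x_2+3\eps\le x_1+5\eps$, as required.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge1$ be an integer and $\eps=10^{-5}/k$. There is an instance with $2012k$ agents and $1506k$ houses in which every profile has more than $k$ agents who are not $\eps$-satisfied.
\end{theorem}

\begin{proof}
The instance builds on the example with which \citet{WWZ20} show that their factor $3/2$ is tight. The agents form $1000k$ \emph{crowd pairs} and $6k$ \emph{side pairs}. Each pair has a \emph{private} house, and the other houses are $G=\{g_1,\dots,g_{500k}\}$. The true order of a crowd agent begins with $g_1,\dots,g_{500k}$, followed by his private house. The true order of a side agent begins with his private house, followed by $g_1,\dots,g_{500k}$. The orders are otherwise arbitrary.

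Suppose that in some profile at most $k$ agents are not $\eps$-satisfied. Call a pair \emph{sound} if both members are $\eps$-satisfied, and call the members of sound crowd pairs \emph{regular}. At least $1998k$ agents are regular, and at most $14k$ are not. Put $\xi=5\eps$ and $\eta=1/(1000k)$, and note that $n\xi<0.11$.

Let $\tau_\ell=t(\{g_1,\dots,g_\ell\})\ge\ell/n$. By Lemma~\ref{lem:pair}, a regular agent eats at most $\xi$ outside $\{g_1,\dots,g_\ell\}$ before time $\tau_\ell$. Therefore
\[
\tfrac{500}{2012}\le t(G)\le\tfrac{500}{1998}+\xi<0.26,
\]
and every regular agent eats at least $0.24$ of $G$.

\smallskip\noindent\emph{Step 1: a house of $G$ that is eaten quickly.}
The agents who are not regular eat at most $0.26\cdot14k$ of $G$. So among the last $14k$ houses of $G$ there is a house $g=g_\ell$ of which they eat at most $0.26$. Put $\theta=\tau_{\ell-1}\ge486/2012$. Regular agents eat at most $n\xi$ of $g$ before time $\theta$. Hence $g$ is available at time $\theta$, and each regular agent eats at least $t(g)-\theta-\xi$ of it. It follows that
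\begin{equation}\label{eq:g}
0.24<\theta<0.26,\qquad e(g,\theta)<0.37,\qquad t(g)-\theta\le\tfrac1{1998k}+\xi\le\eta .
\end{equation}

\smallskip\noindent\emph{Step 2: at most $56k$ agents have a switching time in $[0.4,0.55]$.}
Consider a regular agent whose private house $h$ is available at time $0.55$. By Lemma~\ref{lem:pair}, he eats at most $\xi$ outside $G\cup\{h\}$ until then. So he starts $h$ by time $t(G)+\xi<0.4$ and has no switching time in $[0.4,0.55]$.

Let $F$ be the number of sound crowd pairs whose private house is finished by time $0.55$. We count who eats these $F$ houses. Each member of these pairs eats at most $0.55-0.24=0.31$ of them. Every other regular agent eats at most $\xi$, and every remaining agent at most $0.55$. So $F\le0.62F+0.11+7.7k$, which gives $F\le21k$. The number of agents in question is thus at most $2F+14k\le56k$.

\smallskip\noindent\emph{Step 3: a side pair whose house lasts.}
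Let $F'$ be the number of sound pairs of either kind whose private house is finished by time $0.4$. By Lemma~\ref{lem:pair}, each member of any other sound pair eats at most $\xi$ of these $F'$ houses. The remaining agents number at most $2F'+2k$, and each eats at most $0.4$ of them. So $F'\le0.8F'+0.8k+0.11$, and $F'<5k$. There are at least $5k$ sound side pairs, so one of them has a private house $h$ with $t(h)>0.4$. Both members eat at least $t(h)-\xi$ of $h$, which gives $t(h)\le1/2+\xi$. Let $i$ be one of them. His share of the top set $\{h\}\cup G$ is at most $t(h)$.

\smallskip\noindent\emph{Step 4: a deviation.}
Let $i$ report $g$ first and $h$ second. By Lemma~\ref{lem:time} with $\delta=0$ and $\tau=t'(g)$, no other agent who eats $g$ in the second run arrives at it earlier than in the first. If $t'(g)\le\theta$, the shares of $g$ would thus sum to at most $e(g,\theta)+\theta<1$. Hence, by \eqref{eq:g}, $t'(g)>\theta\ge t(g)-\eta$. So Lemma~\ref{lem:time} also applies with $\delta=\eta$ and $\tau=t'(h)$.

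Suppose that $t'(h)\le t(h)+\eta$. An agent $j\ne i$ who eats $h$ in the second run then has
\[
a_j(h)\le a'_j(h)+\eta<t(h)+2\eta\qquad\text{and}\qquad p'(j)(h)\le p(j)(h)+2\eta .
\]
In the first run, $\max\{a_j(h),t(h)\}$ is a switching time of $j$, and it lies in $[0.4,0.55]$. By Step~2 there are at most $56k$ such agents. Together they get at most $1-p(i)(h)+0.112$ of $h$. Agent $i$ arrives at $h$ after time $0.24$, so he gets at most
\[
t(h)+\eta-0.24\le p(i)(h)+\xi+\eta-0.24 .
\]
The shares of $h$ then sum to less than one, which is impossible.

Hence $t'(h)>t(h)+\eta>(1+\eps)\,t(h)$. Agent $i$ eats only $g$ and $h$ until time $t'(h)$, so his share of $\{h\}\cup G$ grows by more than a factor $1+\eps$. This contradicts the soundness of his pair.
\end{proof}

\section{Conclusions}

A PNE of the PS rule is guaranteed for two agents but not for three. The obstruction can nevertheless be confined to a few agents, however large the market is. Under DL preferences the optimal number of exceptions is one. With $k\ge1$ exceptions, the best factor that can be guaranteed for all consistent utilities is $1+\Theta(1/k)$.

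Several questions remain. Theorem~\ref{thm:lower} concerns profiles that work for all consistent utilities. When one utility function is fixed for each agent, we know only that $1/\eps$ exceptions suffice and that, for small $\eps$, at least one may be needed. We also do not know how many exceptions are needed if the truthful assignment must be kept. Finally, DL best responses can be computed in polynomial time \citep{AGM15b}, so deciding whether a PNE exists under DL preferences is in NP. It would be interesting to settle the complexity of this problem for three agents.

\end{document}
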